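# A One-Shot Analysis of Expert Calibration for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online convex optimization with switching costs and machine learning (ML) predictions. The main theorem of Li, Yang and Ren (2022) bounds the competitive ratio of their expert calibrator, MLA-ROBD, in terms of the prediction error. Their proof, like the related proofs that we know of, follows the algorithm step by step with a potential function. We give a proof that needs no potential. The entire online trajectory minimizes one strongly convex function, and delaying two trajectories does not increase their distance. The theorem then follows from one triangle inequality and one completed square. The proof is self-contained, covers every admissible choice of parameters, and allows constraints and nonsmooth costs. It also removes a condition-number factor from the bound. Finally, changing one constant extends it to switching costs with nonlinear, multi-step memory.

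## 1 Introduction

An operator who resizes a server fleet or dispatches a generator pays both for a poor operating point and for moving between operating points. Online convex optimization with switching costs models this tension. It is difficult because the best move now depends on costs that have not yet been revealed.

For strongly convex hitting costs and squared Euclidean switching costs, regularized online balanced descent (R-OBD) has the optimal competitive ratio [1]. Li, Yang and Ren [3] add to R-OBD a term that pulls each action toward an ML prediction. The resulting calibrator, MLA-ROBD, is the core of their learning framework. Their main result [3, Theorem 4.1] bounds its competitive ratio by an affine function of the prediction error. Both their training loss and their tail cost bound rest on this result.

The existing analyses are amortized. They choose a potential, prove an inequality that links two consecutive steps, and telescope.

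In this paper, we analyze the run only after it has ended. At that point, every "previous action" is a known constant, so the $T$ problems solved by the calibrator form a single separable problem. We compare its minimizer with the offline optimum once. The complete proof is in Appendix A, and its core is a chain of four inequalities.

To sum up, we prove [3, Theorem 4.1] at full strength without gradients, a three-point identity, a potential function, or an induction over time.

## 2 Problem Formulation

An agent starts at $x_0$. At step $t=1,\dots,T$, it sees a context $y_t$ and a predicted action $\tilde x_t\in\mathbb R^d$, and then selects $x_t\in\mathcal X\subseteq\mathbb R^d$. A trajectory $z=(z_1,\dots,z_T)\in\mathcal X^T$ has total cost

$$\mathrm{cost}(z)=\sum_{t=1}^T \big[f(z_t,y_t)+c(z_t,z_{t-1})\big],\qquad z_0=x_0 .$$

**Assumptions.** The action set $\mathcal X$ is convex. The hitting cost is non-negative and $m$-strongly convex with $m>0$, meaning that $f(\cdot,y_t)-\frac m2\|\cdot\|^2$ is convex on $\mathcal X$. The switching cost is

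$$c(p,q)=(p-q)^\top Q(p-q),$$

where $Q$ is symmetric with smallest eigenvalue $\alpha/2>0$ and largest eigenvalue $\beta/2$. As in [3], the minimizers below are taken to exist. This is automatic if $\mathcal X$ is closed and $f(\cdot,y_t)$ is continuous.

**Performance metric.** Let $x^*$ minimize $\mathrm{cost}$ over $\mathcal X^T$. The following notions are from [3].

**Definition 1 ($\rho$-accurate predictions).** The predictions are $\rho$-accurate if $\sum_{t=1}^T\|\tilde x_t-x_t^*\|^2\le\rho\cdot\mathrm{cost}(x^*)$.

**Definition 2 (Competitive ratio).** An algorithm has competitive ratio at most $B$ for $\rho$-accurate predictions if its trajectory $x$ satisfies $\mathrm{cost}(x)\le B\cdot\mathrm{cost}(x^*)$ on every run with such predictions.

**Expert calibrator.** MLA-ROBD [3] takes parameters $0<\lambda_1\le1$ and $\lambda_2,\lambda_3\ge0$. At step $t$, it computes $v_t=\arg\min_{p\in\mathcal X}f(p,y_t)$ and plays

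$$x_t=\arg\min_{p\in\mathcal X}\ f(p,y_t)+\lambda_1c(p,x_{t-1})+\lambda_2c(p,v_t)+\lambda_3c(p,\tilde x_t). \tag{1}$$

The ratio $\theta=\lambda_3/\lambda_1$ is called the trust parameter. Setting $\theta=0$ gives R-OBD.

## 3 The Step-by-Step Approach

For comparison, we first recall the existing argument. Our proof uses nothing from this section.

### 3.1 Amortizing with a Potential

The proof in [3, Appendix C], which adapts that of [1], has four stages.

1. A first-order condition for (1) and a three-point identity for $c$ give a one-step inequality.
2. A potential $\phi_t=(\lambda_1+\lambda_2+\lambda_3)c(x_t,x_t^*)+\frac m2\|x_t-x_t^*\|^2$ is introduced.
3. The term $c(x_t^*,x_{t-1})$ is expanded around $x_{t-1}^*$, and the cross term is split so that $\phi_{t-1}$ absorbs part of it.
4. The resulting inequalities are telescoped, and the boundary terms are checked.

The shortest earlier route that we know is to adapt the R-OBD analysis of Shi et al. [6]. It obtains the one-step inequality directly from the strong convexity of the step objective, but it retains the other three stages.

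### 3.2 Limitations

Stages 2–4 are needed only because the gain at step $t-1$ pays for a loss at step $t$. With longer memory, each gain must be shared among several later steps, and the bookkeeping grows.

Two details of the proof in [3] also need repair. First, it sets the gradient of (1) to zero, which can fail on the boundary of $\mathcal X$. Second, Stage 3 bounds $-c(x_{t-1},x^*_{t-1})$ from above by $-\frac\beta2\|x_{t-1}-x^*_{t-1}\|^2$, which can fail when $\alpha<\beta$. The theorem itself is correct, and our proof uses neither step.

## 4 A One-Shot Analysis of MLA-ROBD

### 4.1 Overview

We treat a trajectory as a single vector, and define a norm, a total hitting cost, and a delay map:

$$|z|^2=\sum_{t=1}^T z_t^\top Qz_t,\qquad H(z)=\sum_{t=1}^Tf(z_t,y_t),\qquad Sz=(x_0,z_1,\dots,z_{T-1}).$$

In this notation, $\mathrm{cost}(z)=H(z)+|z-Sz|^2$. The analysis rests on two observations.

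**The whole run is one minimization.** Fix the sequences $x$, $v$ and $\tilde x$ of a completed run, and let

$$F(z)=H(z)+\lambda_1|z-Sx|^2+\lambda_2|z-v|^2+\lambda_3|z-\tilde x|^2. \tag{2}$$

The second term contains the constant $Sx$, rather than $Sz$. Thus $F(z)$ is a sum over $t$ whose $t$-th term is the objective in (1), evaluated at $z_t$. Consequently, $x$ minimizes $F$ over $\mathcal X^T$. This holds however the predictions were generated, even if they depend on earlier actions.

**Delay does not increase distance.** The sequence $Sz-Sz'$ is obtained from $z-z'$ by deleting its last entry and inserting a zero in front. Hence

$$|Sz-Sz'|\le|z-z'|. \tag{3}$$

By (3), the term $|x^*-Sx|$ in $F(x^*)$ exceeds the offline movement $|x^*-Sx^*|$ by at most $|x^*-x|$. By strong convexity, $F(x)$ lies below $F(x^*)$ by a multiple of $|x^*-x|^2$. Balancing these two effects proves the theorem.

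### 4.2 Competitive Ratio

We state the result with a free constant $\gamma\ge\beta$. **The choice $\gamma=\beta^2/\alpha$ is exactly Theorem 4.1 of [3].** The choice $\gamma=\beta$ gives the strongest bound.

**Theorem 4.1.** *Under the assumptions of Section 2, let $\gamma\ge\beta$. For $\rho$-accurate predictions, the competitive ratio of MLA-ROBD is at most*

$$\max\left(\frac{m+\lambda_2\beta}{m\lambda_1},\ 1+\frac{\gamma\lambda_1}{(\lambda_2+\lambda_3)\beta+m}\right)+\frac{\lambda_3\beta}{2\lambda_1}\rho. \tag{4}$$

*Moreover, for fixed $\lambda_1$ and $\lambda_3$, the choice*

$$\lambda_2=\frac{m\lambda_1}{2\beta}\left(\sqrt{\Big(1+\frac{\beta\theta}{m}\Big)^2+\frac{4\gamma}{m}}+1-\frac2{\lambda_1}-\frac{\beta\theta}{m}\right), \tag{5}$$

*when non-negative as the algorithm requires, minimizes (4). The bound then equals $r_\gamma+\frac\beta2\theta\rho$, where*

$$r_\gamma=1+\frac12\left[\sqrt{\Big(1+\frac{\beta\theta}{m}\Big)^2+\frac{4\gamma}{m}}-\Big(1+\frac{\beta\theta}{m}\Big)\right].$$

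The proof is given in Appendix A. The value in (5) is non-negative exactly when $\lambda_1\ge1/r_\gamma$, a range that always includes $\lambda_1=1$.

Taking $\gamma=\beta$ shows that the smallest eigenvalue of $Q$ plays no role. This improvement comes from working in the norm defined by $Q$, and a potential argument carried out in that norm would also obtain it.

Without predictions, the improved constant is optimal for every $Q$. By [1, Theorem 1], on the real line with $\mu$-strongly convex hitting costs and switching cost $\frac12(p-q)^2$, no online algorithm has a ratio below $\frac12(1+\sqrt{1+4/\mu})$. Take $\mathcal X$ to be the line spanned by a top eigenvector of $Q$, and divide all costs by $\beta$. This gives $\mu=m/\beta$, for which the lower bound equals $r_\beta$ at $\theta=0$.

## 5 Case Study: Switching Costs with Memory

The order of the steps enters our estimate only through (3). To illustrate this, replace $x_{t-1}$ by an arbitrary function $\psi_t(x_1,\dots,x_{t-1})\in\mathbb R^d$, both in the switching cost and in (1). Accordingly, redefine $(Sz)_t=\psi_t(z_1,\dots,z_{t-1})$.

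**Theorem 5.1.** *Suppose that $|Sz-Sz'|\le\ell|z-z'|$ on $\mathcal X^T$. Let $\kappa=m/\beta+\lambda_2+\lambda_3$, and assume that $\kappa+(1-\ell^2)\lambda_1>0$. For $\rho$-accurate predictions, the competitive ratio is at most*

$$\max\left(\frac{m+\lambda_2\beta}{m\lambda_1},\ \frac{\kappa+\lambda_1}{\kappa+(1-\ell^2)\lambda_1}\right)+\frac\beta2\theta\rho .$$

The proof is given in Appendix B. With $Q=I/2$ and $\lambda_3=0$, we recover two known bounds.

- **Linear memory.** Let $\psi_t=\sum_{i=1}^pC_ix_{t-i}$, with a fixed initial history. The triangle inequality allows $\ell=\sum_i\|C_i\|_2$, which gives the bound in [6, Theorem 1]. A smaller $\ell$ is sometimes available. For $C_1=\mathrm{diag}(1,0)$ and $C_2=\mathrm{diag}(0,1)$, we may take $\ell=1$ instead of $2$.
- **Nonlinear switching.** Let $\psi_t=x_{t-1}+\delta(x_{t-1})$, where $\delta$ is $L$-Lipschitz. Taking $\ell=1+L$ and $\lambda_2=0$ gives the bound of Pan et al. [4] for the case without feedback delay.

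## 6 Related Works

R-OBD and its optimal ratio are due to Goel, Lin, Sun and Wierman [1]. Later studies cover linear memory [6], nonlinear switching costs [4], and hitting costs that satisfy only quadratic growth [2, 8]. The potential method remains the standard tool, including in the recent tight analysis of He et al. [2]. These studies do not consider predicted actions.

The calibrator, the error measure, and the theorem reproved here belong to Li, Yang and Ren [3]. Our argument shares three elementary ingredients with earlier proofs. The growth of a strongly convex step objective away from its minimizer is used in [6]. Charging the distance to $v_t$ to the offline hitting cost, and completing a square, both appear in [1, 3, 6]. Our contribution is to apply them once, to the function (2), so that the distance bound (3) replaces the amortization.

The viewpoint also has precedents in other areas. Summing the optimality conditions of separate decisions against a global optimum is the pattern of smoothness arguments for the price of anarchy [5]. Treating an entire signal as a vector and bounding the gain of an operator on it is the input–output method of control theory [7]. We use no result from either area.

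## 7 Conclusion

In this paper, we show that the competitive ratio of MLA-ROBD follows from one comparison between two whole trajectories. The argument proves the main theorem of [3] in full and removes its dependence on the smallest eigenvalue of $Q$. It also extends to switching costs with memory through a single Lipschitz constant.

# Appendix

## A Proof of Theorem 4.1

**A standard fact.** Say that $G$ has *modulus* $k$ if $G-k|\cdot|^2$ is convex on $\mathcal X^T$. If $w$ minimizes such a $G$ over $\mathcal X^T$, then

$$G(w)+k|z-w|^2\le G(z)\qquad\text{for all }z\in\mathcal X^T. \tag{6}$$

Indeed, for $0<s<1$,

$$G(w)\le G\big((1-s)w+sz\big)\le(1-s)G(w)+sG(z)-ks(1-s)|z-w|^2 .$$

Subtract $G(w)$, divide by $s$, and let $s\to0$.

**The bound (4).** Since $\frac m\beta Q\preceq\frac m2I$, the function $H$ has modulus $m/\beta$. Hence $F$ in (2) has modulus $\lambda_1+\kappa$, where $\kappa=m/\beta+\lambda_2+\lambda_3$. Put

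$$a=|x^*-Sx^*|,\qquad b=|x^*-x|.$$

The three distances in $F(x^*)$ satisfy

$$|x^*-Sx|\le a+b,\qquad |x^*-v|^2\le\frac\beta mH(x^*),\qquad |x^*-\tilde x|^2\le\frac\beta2\rho\,\mathrm{cost}(x^*). \tag{7}$$

The first bound is the triangle inequality together with (3). The second is (6) for $H$, which is non-negative and minimized at $v$. The third follows from Definition 1 and $Q\preceq\frac\beta2I$. Therefore,

$$
\begin{aligned}
\lambda_1\,\mathrm{cost}(x)&\le F(x)\\
&\le F(x^*)-(\lambda_1+\kappa)b^2\\
&\le\Big(1+\frac{\lambda_2\beta}{m}\Big)H(x^*)+\lambda_1(a+b)^2-(\lambda_1+\kappa)b^2+\frac{\lambda_3\beta}{2}\rho\,\mathrm{cost}(x^*)\\
&\le\Big(1+\frac{\lambda_2\beta}{m}\Big)H(x^*)+\lambda_1\Big(1+\frac{\lambda_1}{\kappa}\Big)a^2+\frac{\lambda_3\beta}{2}\rho\,\mathrm{cost}(x^*).
\end{aligned}
\tag{8}
$$

The first inequality holds because $\lambda_1\le1$ and all terms of $F$ are non-negative. The second is (6) for $F$, which is minimized at $x$. The third is (7). The fourth is $2\lambda_1ab-\kappa b^2\le\lambda_1^2a^2/\kappa$, which restates $(\lambda_1a-\kappa b)^2\ge0$.

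Now divide by $\lambda_1$. Since $H(x^*)+a^2=\mathrm{cost}(x^*)$ and

$$\frac{\lambda_1}{\kappa}=\frac{\beta\lambda_1}{(\lambda_2+\lambda_3)\beta+m}\le\frac{\gamma\lambda_1}{(\lambda_2+\lambda_3)\beta+m},$$

we obtain (4).

**The choice of $\lambda_2$.** Let $r=(m+\lambda_2\beta)/(m\lambda_1)>0$. The maximum in (4) is

$$\max\Big(r,\ 1+\frac{\gamma}{mr+\beta\theta}\Big).$$

Its first entry increases with $r$ and its second decreases, so it is smallest where they agree. This happens when $(r-1)(r+\beta\theta/m)=\gamma/m$, whose unique positive root is $r_\gamma$. The corresponding value $\lambda_2=\frac m\beta(\lambda_1r_\gamma-1)$ is (5), and (4) becomes $r_\gamma+\frac\beta2\theta\rho$. $\qquad\blacksquare$

## B Proof of Theorem 5.1

With the new map $S$, we still have $\mathrm{cost}(z)=H(z)+|z-Sz|^2$, and $x$ still minimizes (2). The only change in (7) is that $|x^*-Sx|\le a+\ell b$. Put $D=\kappa+(1-\ell^2)\lambda_1>0$. The last step of (8) becomes

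$$\lambda_1(a+\ell b)^2-(\lambda_1+\kappa)b^2=\lambda_1a^2+2\lambda_1\ell ab-Db^2\le\lambda_1\Big(1+\frac{\lambda_1\ell^2}{D}\Big)a^2=\lambda_1\frac{\kappa+\lambda_1}{D}\,a^2 .$$

Dividing by $\lambda_1$ and using $H(x^*)+a^2=\mathrm{cost}(x^*)$ gives the claim. $\qquad\blacksquare$
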